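# A sharp computational threshold for the empirical fat-shattering dimension of Lipschitz classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

The empirical fat-shattering dimension of the class of Lipschitz functions is a packing number of the sample. It is NP-hard to compute, but it can be bounded efficiently if a factor of 2 in the scale is given up. We determine how far this factor can be reduced for Euclidean samples whose dimension is part of the input. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, a constant-factor estimate is computable in polynomial time if and only if the loss in scale exceeds $\sqrt2$. For a loss of $\sqrt{2+\epsilon}$ with small fixed $\epsilon$, the best constant is $1/\epsilon$ up to powers of $\ln(1/\epsilon)$. At $\sqrt2$, a factor $O(\ln^2 n)$ is achievable for $n$ points, while some positive power of $\ln n$ is not, unless NP has randomized quasi-polynomial algorithms. The lower bounds follow from a random construction which represents any bounded-degree graph by points of a grid and approximately preserves its independence ratio.

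**Keywords:** margin-based bounds, fat-shattering dimension, packing numbers, hardness of approximation

## 1. Introduction

A data-dependent error bound can be used for model selection only if its complexity term can be evaluated. Antos, Kégl, Linder, and Lugosi (2002) bound the error of a classifier by its empirical error at margin $\gamma$ plus a term of order $\sqrt{\mathrm{fat}(\gamma/8)/n}$, up to logarithms. Here $\mathrm{fat}$ is the fat-shattering dimension measured on the sample. For Lipschitz functions they observe that exact evaluation is NP-hard and that the known approximation schemes are exponential in the dimension of the data. They therefore use a covering of the sample at half the scale. We ask how much of this loss in scale an efficient algorithm can recover.

Let $\mathcal F$ be the class of functions $f:\mathbb R^d\to\mathbb R$ with $|f(x)-f(y)|\le2\|x-y\|$. Other Lipschitz constants only rescale $\gamma$. A subsequence of $x_1,\dots,x_n$ is *$\gamma$-shattered* if there are levels $r_i$ such that, for every choice of signs $\sigma_i$, some $f\in\mathcal F$ satisfies $\sigma_i(f(x_i)-r_i)\ge\gamma$ on the subsequence. Let $\mathrm{fat}(\gamma)$ be the largest length of such a subsequence. By Lemma 7 of Antos et al. (2002), whose proof works for any norm,

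$$\mathrm{fat}(\gamma)=\max\{|I|:\ \|x_i-x_j\|\ge\gamma\text{ for all distinct }i,j\in I\}.$$

For $c,\rho\ge1$, a *$(c,\rho)$-estimate* is an algorithm which receives $x_1,\dots,x_n\in\mathbb Q^d$ and a rational $\gamma>0$, and returns a number $\widehat F$ with

$$\mathrm{fat}(\gamma)\le\widehat F\le\rho\,\mathrm{fat}(\gamma/c).\tag{1}$$

The dimension $d$ is part of the input, and the norm is Euclidean except in Section 4. A randomized estimate must satisfy (1) with probability at least $2/3$. A greedy covering at half the scale gives a $(2,1)$-estimate. We show that the threshold for constant $\rho$ is $c=\sqrt2$.

In fixed dimension, packing numbers have polynomial-time approximation schemes (Erlebach et al., 2001). In general metric spaces, distances 1 and 2 encode any graph, so for $c<2$ the problem is as hard as approximating the independence number. In Euclidean space, the standard encoding of a graph of degree $k$ and adjacency matrix $A$ uses the Gram matrix $kI+A$. It gives hardness only for $c^2<k/(k-1)$, so the admissible $c$ tends to 1 as $\rho$ grows. We know of no earlier result that excludes every constant $\rho$ for a fixed $c>1$.

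The closest work we know concerns sets of small diameter. For the largest subset of a given diameter, Afshani and Hatami (2008) give an algorithm with loss $\sqrt2+\epsilon$ in scale, and prove hardness for losses below $\sqrt{4/3}$ in scale and $95/94$ in size. Fleischmann et al. (2023) prove hardness of partitioning into a few sets of small diameter. In both works a gap in scale separates the algorithms from the lower bounds.

Section 2 states the upper bounds. Section 3 states the lower bounds, which are the main results, and the construction behind them. Section 4 treats other norms. The proofs are collected in Section 5.

## 2. Efficient bounds with a smaller loss in scale

Throughout, $C$ denotes an absolute constant whose value may change.

**Theorem 1** *The following estimates are computable in deterministic polynomial time:*

*(i) a $(\sqrt{2+\epsilon},\,1+2/\epsilon)$-estimate, for every rational $\epsilon>0$;*

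*(ii) a $(\sqrt2,\,C\ln^2n)$-estimate, for samples of size $n\ge3$.*

Part (i) is a direct consequence of the classical simplex bound (Rankin, 1955). That bound gives nothing at $\sqrt2$, since a unit ball may contain arbitrarily many $\sqrt2$-separated points. For part (ii) we run the greedy method in a particular order, always choosing a point of nearly lowest kernel density.

## 3. Lower bounds

The next result shows that part (i) is optimal up to logarithmic factors.

**Theorem 2** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every sufficiently small fixed $\epsilon>0$, there is no randomized polynomial-time*

$$\left(\sqrt{2+\epsilon},\ \frac1{\epsilon\ln^8(1/\epsilon)}\right)\text{-estimate}.$$

*In particular, for $c\le\sqrt2$ there is no polynomial-time $(c,\rho)$-estimate with constant $\rho$.*

At the threshold, a power of the logarithm is needed in part (ii).

**Theorem 3** *There is an absolute constant $\zeta>0$ such that no randomized polynomial-time $(\sqrt2,(\ln n)^\zeta)$-estimate exists, unless every problem in NP has a bounded-error randomized algorithm running in quasi-polynomial time.*

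Both theorems follow from one construction. Write $[q]=\{1,\dots,q\}$. A *line* in $[q]^k$ is obtained by fixing all coordinates but one, and the free coordinate is its *direction*. Given sets $M_u\subseteq[q]^k$ indexed by the vertices of a graph, let $M$ be their disjoint union. Each point of $M$ has a position in $[q]^k$ and an *owner* $u$. Two distinct points are *collinear* if some line contains both positions, which includes the case of equal positions. A *rectangle* consists of four points whose positions agree outside two coordinates and form a $2\times2$ product set in those two. The independence number of $G$ is denoted by $\alpha(G)$.

**Theorem 4** *There are an absolute constant $k_0$ and a randomized algorithm with the following property. Given $k\ge k_0$ and a graph $G=(V,E)$ with $\nu\ge k$ vertices and maximum degree at most $k$, it runs in time $\nu^{O(k^4)}$. With probability at least $9/10$ it returns sets $M_u\subseteq[q]^k$, $u\in V$, of a common size $m\ge1$, where $q=\nu^{k^3}$, such that:*

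*(a) every line contains at most two points of $M$, and collinear points have adjacent owners;*

*(b) every subset of $M$ without collinear pairs has at most $3000\,m\,\alpha(G)\ln^5k$ points;*

*(c) at most $m/2$ points of $M$ belong to rectangles in $M$.*

By (a), an independent set of size $\alpha(G)$ gives $m\,\alpha(G)$ points without collinear pairs. The difficulty is (b). A subset of $M$ may use different owners in different parts of the grid, and we must show that this gains little.

**Remark.** These are worst-case lower bounds on evaluating the fat-shattering dimension. They do not apply to every data-dependent penalty. For example, the maximum discrepancy in Theorem 3 of Antos et al. (2002) asks for the largest satisfiable subfamily of $n$ one-sided constraints on the values $f(x_i)$. Taking the smallest Lipschitz function that meets the lower constraints shows that it suffices to check pairs of one lower and one upper constraint. This is an independent set problem in a bipartite graph, so it is solvable in polynomial time. Gottlieb et al. (2014) use a similar reduction.

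**Remark.** We do not determine the best power of the logarithm in Theorem 2 or Theorem 3, nor whether a power of $n$ is unavoidable for $c<\sqrt2$.

## 4. Other norms

**Corollary 5** *Fix a rational $p\in[1,2]$ and use the $\ell_p$ norm. For every $c>2^{1/p}$ there is a polynomial-time $(c,\rho)$-estimate with constant $\rho$. For $c<2^{1/p}$ there is none, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

Thus, under this assumption, covering at half the scale is optimal for the $\ell_1$ norm. It achieves $\rho=1$ at $c=2$, and no constant is achievable at any smaller $c$.

## 5. Proofs

We begin with Theorem 4. Its proof adapts several established methods. Step 2 uses weak regularity and dense models (Frieze and Kannan, 1999; Reingold et al., 2008; Gowers, 2010). Step 3 is the usual analysis of a random greedy matching (see Bennett and Bohman, 2019). Step 4 uses counting by random orders (Radhakrishnan, 1997; Luria, 2017). Step 5 is a form of the container method, which originates with Kleitman and Winston (1982). We prove the versions that we need.

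### Proof of Theorem 4

All inequalities below are asserted for sufficiently large $k$, uniformly in $G$. We write $a\pm z$ for a number within $z$ of $a$. Put

$$L=\ln k,\qquad b=\frac{\alpha(G)}\nu\ge\frac1{k+1},\qquad \xi=q^{-1/4},\qquad R=q^{1/8},\qquad\eta=k^{-4k}.$$

Since $q=\nu^{k^3}$ and $\nu\ge k$, any fixed positive power of $q$ dominates $\nu^{Ck^2}$.

Give each vertex $u$ a set $E_u$ of exactly $k$ *labels*: its incident edges, and as many private labels as are needed. Let $\Lambda=\bigcup_uE_u$, and set

$$\kappa=k/|\Lambda|\ge1/\nu,\qquad N=\kappa q^{k-1},\qquad D=\kappa^{k-1}q,\qquad m=\lfloor(1-\eta)N\rfloor .$$

The construction has two stages.

*First stage.* Give every line $\ell$ an independent uniform label $\lambda(\ell)\in\Lambda$. Call $\ell$ a *$u$-line* if $\lambda(\ell)\in E_u$. Let $X_u$ be the set of positions all of whose $k$ lines are $u$-lines, and let $X$ be the disjoint union of the $X_u$.

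*Second stage.* Independently for each $u$, choose $m$ points of $X_u$ one after another. A point is *available* if it shares no line with a point already chosen for $u$. Put

$$y_t=1-t/N,\qquad a_t=(1-k^{-2})NDy_t^k .$$

If fewer than $a_t$ points are available after $t<m$ choices, the process fails. Otherwise it chooses an available point uniformly. If it does not fail, its output is $M_u$.

The running time is as claimed. Property (a) holds whenever no process fails, because a label belongs to at most two vertices, and to two only if it is an edge.

We need some more notation. Let $\mathcal L_i$ be the set of lines of direction $i$, each identified with its $k-1$ fixed coordinates. Let $\ell_i(x)\in\mathcal L_i$ be the line through $x$. Let $\mathcal C_i$ consist of the functions $\pm\prod_{j\ne i}\phi_j$ on $\mathcal L_i$, where $\phi_j$ takes values in $\{0,1\}$ and does not depend on coordinate $j$. Put $\mathcal K_i=R\cdot\mathrm{conv}(\mathcal C_i)$ and $\pi(z)=\min(1,\max(0,z))$. A point of $X$ is *crowded* if some label occurs on more than $L$ of its lines.

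**Step 1** *With probability at least $0.99$ the labels have the following properties.*

*(P1) For every $u$, each direction has $(1\pm\xi)N$ $u$-lines, and each $u$-line contains $(1\pm\xi)D$ points of $X_u$.*

*(P2) At most $k^{-4}\nu ND$ points are crowded.*

*(P3) For all $i$, all $e\in\Lambda$ and all $g,g'\in\mathcal K_i$, both $F=\pi(g)$ and $F=\min(\pi(g),\pi(g'))^2$ satisfy*

$$\frac kN\sum_{\ell\in\mathcal L_i:\,\lambda(\ell)=e}F(\ell)=\frac1{q^{k-1}}\sum_{\ell\in\mathcal L_i}F(\ell)\pm\xi .$$

**Proof.** Distinct positions on a line have no other line in common. Hence the two counts in (P1) are binomial, with means $N$ and $D$. Since $\xi^2\min(N,D)\ge q^{1/3}$, Chernoff's bound and a union bound give (P1).

The expected size of $X$ is $\nu ND$. Given $x\in X_u$, the labels of its lines are independent and uniform on $E_u$. Thus $x$ is crowded with probability at most $k/\lceil L\rceil!\le k^{-5}$. Markov's inequality gives (P2).

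For (P3), fix $i$ and $e$, and note that $k/N=|\Lambda|/q^{k-1}$. By symmetrization, the expected supremum of the error is at most $2|\Lambda|$ times the Rademacher average of the functions $F$ on $\mathcal L_i$. We use the contraction principle: composition with a 1-Lipschitz map fixing zero at most doubles an absolute Rademacher average (Ledoux and Talagrand, 1991, Theorem 4.12). Since $2\min(z,z')=z+z'-|z-z'|$, the average for the functions $F$ is at most $CR$ times that for $\mathcal C_i$. The latter is at most $C\sqrt{k/q}$, because $|\mathcal C_i|\le2^{kq^{k-2}}$. By Markov's inequality and a union bound, (P3) fails with probability at most

$$Ck|\Lambda|^2R\sqrt{k/q}\,/\xi=Ck^{3/2}|\Lambda|^2q^{-1/8}.$$

This proves the step.

From now on, fix labels satisfying (P1)–(P3). For $Y\subseteq X$ put $\mu(Y)=|Y|/(\nu ND)$, so that $\mu(Y)\le2$. For $x\in X$ define

$$\deg(x,Y)=\sum_{i=1}^k\bigl|\{y\in Y:\ y\text{ lies on }\ell_i(x)\text{ and has a different owner from }x\}\bigr|.$$

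Note that $\sum_{x\in Y'}\deg(x,Y)=\sum_{y\in Y}\deg(y,Y')$.

**Step 2** *If $\theta\ge0$ and $\deg(x,Y)\le\theta D$ for all $x\in Y$, then $\mu(Y)\le25(\theta+1)bL$.*

**Proof.** Put $s=\mu(Y)$ and $s_u=|Y\cap X_u|/(ND)$. We may assume $s\ge1/k$. We first approximate the density of $Y$ on $u$-lines by a function defined on all lines.

Fix $u$, and use the inner product $\langle f,f'\rangle=(ND)^{-1}\sum_{x\in X_u}f(x)f'(x)$. A function on $\mathcal L_i$ is regarded as a function on $X_u$ through $\ell_i$. For a $u$-line $\ell\in\mathcal L_i$, let $f_{u,i}(\ell)$ be the fraction of $X_u\cap\ell$ that belongs to $Y$. Let $\Phi(z)=\int_0^z\pi$, and choose $g\in\mathcal K_i$ minimizing $\langle\Phi(g),1\rangle-\langle f_{u,i},g\rangle$. Define

$$h_{u,i}=\pi(g),\qquad r_{u,i}=f_{u,i}-h_{u,i},$$

with $r_{u,i}=0$ on lines that are not $u$-lines.

Omit the subscripts for the moment. Optimality gives $\langle r,g'\rangle\le\langle r,g\rangle$ for all $g'\in\mathcal K_i$. Since $0\le f\le1$, we have $r(g-h)\le0$ and $rh\le1/4$ pointwise. Therefore

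$$R\,|\langle r,\psi\rangle|\le\langle r,g\rangle\le\langle r,h\rangle\le1\qquad\text{for all }\psi\in\mathcal C_i.\tag{2}$$

In particular $\langle r,h\rangle\ge0$, and so

$$\langle 1_Y,r\rangle=\langle f,r\rangle\ge\|r\|^2.\tag{3}$$

By (2) and (P1), $|\sum_{\ell\in\mathcal L_i}r(\ell)\psi(\ell)|\le N(1/R+2\xi)\le2N/R$ for all $\psi\in\mathrm{conv}(\mathcal C_i)$.

For $i\ne j$ we have

$$ND\,\langle r_{u,i},r_{u,j}\rangle=\sum_{x\in[q]^k}r_{u,i}(\ell_i(x))\Bigl[r_{u,j}(\ell_j(x))\prod_{l\ne i,j}1_{\{\lambda(\ell_l(x))\in E_u\}}\Bigr].$$

Fix $x_i$. Splitting $r_{u,j}$ into positive and negative parts, and these into level sets, writes the bracket as a difference of two elements of $\mathrm{conv}(\mathcal C_i)$. Hence $|\langle r_{u,i},r_{u,j}\rangle|\le4q/(DR)\le k^{-3}$. Expanding $\|1_Y-\sum_ir_{u,i}\|^2\ge0$ and using (3) gives $\sum_i\|r_{u,i}\|^2\le s_u+1/k$. Summing over $u$,

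$$\sum_{u,i}\|r_{u,i}\|^2\le2s\nu.\tag{4}$$

Now choose a uniform direction $i$ and a uniform line $\ell\in\mathcal L_i$, and put $H_u=h_{u,i}(\ell)$ for all $u\in V$. By (P3), (P1), and (2) with $\psi=1$, we have $\mathbf EH_u=s_u\pm(3\xi+1/R)$. Thus

$$\mathbf E\sum_uH_u=(1\pm0.1)s\nu.\tag{5}$$

On a line of direction $i$ with label $uv\in E$,

$$\min(h_{u,i},h_{v,i})^2\le3\bigl(f_{u,i}f_{v,i}+r_{u,i}^2+r_{v,i}^2\bigr).$$

Sum over all lines whose label is an edge. By the degree assumption, the products $f_{u,i}f_{v,i}$ add up to at most $(1-\xi)^{-2}\theta s\nu N/2$. By (4), the squares add up to at most $2(1-\xi)^{-1}s\nu N$. Applying (P3) to each edge and direction gives

$$\mathbf E\sum_{uv\in E}\min(H_u,H_v)^2\le\frac{3\theta s\nu}{2(1-\xi)^2}+\frac{6s\nu}{1-\xi}+\nu k\xi\le(2\theta+7)s\nu.\tag{6}$$

Let $U_\tau=\{u:H_u\ge\tau\}$, and let $e(U)$ be the number of edges inside $U$. Turán's theorem states that $|U|^2\le\alpha(G)(2e(U)+|U|)$. Therefore

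$$J:=\int_0^1\tau|U_\tau|^2\,d\tau\le\frac{\alpha(G)}2\Bigl(2\sum_{uv\in E}\min(H_u,H_v)^2+\sum_uH_u^2\Bigr).$$

By (5) and (6), $\mathbf EJ\le8\alpha(G)(\theta+1)s\nu$. On the other hand, the Cauchy–Schwarz inequality on $[k^{-2},1]$ gives

$$\sum_uH_u=\int_0^1|U_\tau|\,d\tau\le\nu k^{-2}+\sqrt{2LJ}.$$

Taking expectations yields $0.8\,s\nu\le\sqrt{16L\alpha(G)(\theta+1)s\nu}$, which is the claim.

**Step 3** *With probability at least $0.99$, no process of the second stage fails.*

**Proof.** Fix $u$. Call a $u$-line *unused* if it contains no chosen point, and let $D_\ell(t)$ be its number of available points after $t$ choices. Put $\epsilon_t=6\xi y_t^{-11k}$. For $t\le m$ we have $y_t\ge\eta$, and hence $\epsilon_t\le k^{-3}$. We show that, with high probability,

$$D_\ell(t)=(1\pm\epsilon_t)Dy_t^{k-1}\qquad\text{for all }t\le m\text{ and all unused }\ell.\tag{7}$$

Each direction has $N(y_t\pm\xi)$ unused lines. Thus (7) at time $t$ implies that $(1\pm\epsilon_t)(1\pm\xi/y_t)NDy_t^k\ge a_t$ points are available.

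Suppose that (7) holds at time $t$ and that $\ell$ is unused. Let $\Delta_t$ indicate that the next point is off $\ell$ and collinear with an available point of $\ell$. A point off $\ell$ is collinear with at most one point of $X_u\cap\ell$. So, if $\ell$ remains unused, $D_\ell$ decreases by exactly $\Delta_t$. The number of choices giving $\Delta_t=1$ is the sum of $D_{\ell'}(t)-1$ over available $x\in\ell$ and the $k-1$ other lines $\ell'$ through $x$. Since $1/(Dy_t^{k-1})\le\xi\le\xi/y_t\le\epsilon_t/6$,

$$\mathbf P\{\Delta_t=1\mid\text{past}\}=(1\pm5\epsilon_t)(k-1)Dy_t^{k-2}/N .$$

Consider the sum of the centered $\Delta_t$, stopped when $\ell$ is used or (7) first fails. Its conditional variances total at most $2D$. Freedman's (1975) inequality states that a martingale started at zero, with increments bounded by 1 and total conditional variance at most $v$, reaches absolute value $z$ with probability at most $2\exp(-z^2/(2v+2z/3))$. Hence, outside an event of probability $2\nu kq^{k-1}e^{-\xi^2D/5}<0.01$, these sums stay below $\xi D$ in absolute value for all $u$ and $\ell$.

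Assume this, and suppose that (7) first fails at time $t$, for a line $\ell$. Comparing sums with integrals,

$$\sum_{j<t}\frac{(k-1)Dy_j^{k-2}}N=D(1-y_t^{k-1})\pm\xi D$$

and

$$\sum_{j<t}\frac{5\epsilon_j(k-1)Dy_j^{k-2}}N\le30\xi kD\int_{y_t}^1z^{-10k-2}\,dz\le\tfrac12\epsilon_tDy_t^{k-1}.$$

Since $D_\ell(0)=D\pm\xi D$, it follows that

$$|D_\ell(t)-Dy_t^{k-1}|\le3\xi D+\tfrac12\epsilon_tDy_t^{k-1}\le\epsilon_tDy_t^{k-1},$$

a contradiction.

The next step shows that $M_u$ has nearly the exponential moments of an independent sample from $X_u$.

**Step 4** *For every $u$ and every $w:X_u\to[1,k]$,*

$$\mathbf E\Bigl[1_{\{\text{process }u\text{ succeeds}\}}\prod_{x\in M_u}w(x)\Bigr]\le\exp\Bigl(\frac1D\sum_{x\in X_u}(w(x)-1)+\frac Nk\Bigr).$$

**Proof.** Put $\omega=(ND)^{-1}\sum_x(w(x)-1)$ and $A=5k^2\eta$. Let $P\subseteq X_u$ be any set of $m$ points without collinear pairs, and write $w(P)=\prod_{x\in P}w(x)$. By the failure rule,

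$$\mathbf P\{M_u=P\}\le m!\Big/\prod_{t<m}a_t.\tag{8}$$

Order $P$ uniformly at random. Let $W_t$ be the total weight of the points of $X_u$ that share no line with the first $t$ points of $P$. In each direction, at most $2\eta N$ $u$-lines miss $P$. Hence at most $5k\eta ND$ points belong to $P$ or lie on such a line. Every other point is collinear with $k$ distinct points of $P$, so it contributes to $W_t$ with probability at most $(1-t/m)^k\le y_t^k$. Therefore

$$\mathbf EW_t\le NDy_t^k(1+3\xi+\omega)+AND\le\overline W_t:=NDy_t^k(1+3\xi+\omega)(1+Ay_t^{-k}).$$

Consider an auxiliary process that chooses available points with probabilities proportional to $w$, for as long as any remain. By Jensen's inequality, its first $m$ choices form the set $P$ with probability

$$m!\,w(P)\,\mathbf E\prod_{t<m}W_t^{-1}\ge m!\,w(P)\exp\Bigl(-\sum_{t<m}\mathbf E\ln W_t\Bigr)\ge\frac{m!\,w(P)}{\prod_{t<m}\overline W_t}.$$

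These probabilities sum to at most 1 over $P$. With (8), this bounds the expectation in the statement by $\prod_{t<m}\overline W_t/a_t$. Finally,

$$\frac1N\sum_{t<m}\ln(1+Ay_t^{-k})\le A^{1/k}\int_0^\infty\ln(1+z^{-k})\,dz\le2k^{-4}(k+2).$$

The logarithm of the product is thus at most $N\bigl(2k^{-2}+3\xi+\omega+2k^{-4}(k+2)\bigr)\le N(\omega+1/k)$, as required.

For $S\subseteq X$, define $Y_0=\{x\in X:\deg(x,S)=0\}$ and

$$\theta_j=1+\frac{\mu(Y_j)}{100bL},\qquad Y_{j+1}=\{x\in Y_j:\deg(x,Y_j)\le\theta_jD\}.$$

Put $Y(S)=Y_{\lceil L\rceil}$. This set depends only on $S$ and the labels. Step 2 gives $\mu(Y_{j+1})\le50bL+\mu(Y_j)/4$, and hence

$$\mu(Y(S))\le70bL.\tag{9}$$

Set $\delta=2000bL^5$. For $V_0\subseteq V$, let $M(V_0)$ be the set of points of $M$ with owners in $V_0$.

**Step 5** *Suppose that no process fails, and that $M$ contains a set $I$ of $\lceil\delta\nu N\rceil$ points without collinear pairs. Then there are $V_0\subseteq V$ and $S\subseteq M(V_0)$ with*

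$$|S|\le5\delta\nu N/L\qquad\text{and}\qquad|Y(S)\cap M(V\setminus V_0)|\ge\delta\nu N/2.\tag{10}$$

**Proof.** Put each vertex in $V_0$ independently with probability $1/L$, and let $S=I\cap M(V_0)$. Then $I\subseteq Y_0$.

Every $y\in X$ has $\deg(y,I)\le k$. If $y$ is not crowded, each owner contributes at most $L$ to this degree. So if $y$ is not crowded and $\deg(y,I)>4L^3$, more than $4L^2$ owners contribute, and

$$\mathbf P\{y\in Y_0\}\le(1-1/L)^{4L^2}\le k^{-4}.$$

Let $Z$ be the sum of $\deg(y,I)$ over those $y\in Y_0$ with $\deg(y,I)>4L^3$. By (P2), $\mathbf EZ\le3k^{-3}\nu ND$. By Markov's inequality we can fix $V_0$ such that $Z\le k^{-2}\nu ND$ and $|S|\le4|I|/L$.

Each point $x\in I\cap(Y_j\setminus Y_{j+1})$ has $\deg(x,Y_j)>\theta_jD$. The number of such points is therefore at most

$$\frac{\sum_{y\in Y_j}\deg(y,I)}{\theta_jD}\le\frac{4L^3\mu(Y_j)+k^{-2}}{\theta_j}\,\nu N\le(400bL^4+k^{-2})\nu N.$$

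Summing over $j<\lceil L\rceil$ gives $|I\setminus Y(S)|\le500bL^5\nu N\le|I|/4$. Also $|S|\le|I|/4$. Hence at least half of $I$ lies in $Y(S)\cap M(V\setminus V_0)$.

**Step 6** *The probability that no process fails, but (b) or (c) is violated, is at most $0.02$.*

**Proof.** We have $\delta\nu N\le3000\,m\,\alpha(G)L^5$. If $\delta>1$, then (b) holds because $|M|\le\nu N$. Otherwise it suffices, by Step 5, to bound the probability of (10).

Fix $V_0$ and condition on the processes of its vertices. Put $\sigma=5\delta/L$, so that $e/k\le\sigma\le1$. The number of possible sets $S$ is at most

$$(e/\sigma)^{\sigma\nu N}\le e^{5\delta\nu N}.$$

For each of them, apply Step 4 to the remaining independent processes, with $w=e^{20}$ on $Y(S)$ and $w=1$ elsewhere. By (9) and Markov's inequality, the probability that they succeed and the second part of (10) holds is at most

$$\exp\bigl(\nu N(-10\delta+70e^{20}bL+1/k)\bigr)\le e^{-9\delta\nu N}.$$

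A union bound over $S$ and $V_0$ gives $2^\nu e^{-4\delta\nu N}<0.01$.

For (c), choose a point of $X$, two directions, a point on each of the two resulting lines, and the owner of the fourth corner. This shows that $X$ has at most $Ck^2\nu ND^3$ rectangles. A step of a process selects a given point with conditional probability at most $2/(ND\eta^k)$. Four given points are thus all selected with probability at most $(2/(D\eta^k))^4$. The expected number of selected points in rectangles is at most $Ck^2\nu N\eta^{-4k}/D\le m/k$, and Markov's inequality applies.

Steps 1, 3 and 6 together prove the theorem. $\square$

### Proof of Theorems 2 and 3

Encoding each coordinate by a unit vector would separate collinear from noncollinear pairs by a factor of exactly $\sqrt2$. We gain a little more by moving collinear points towards each other.

**Lemma 6** *Suppose that $M$ satisfies (a)–(c) and that $c^2\le2+1/(9k)$. In time polynomial in $|M|$, $k$ and $q$, one can compute a sample of $\nu m$ rational points and a rational $\gamma$ such that*

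$$\mathrm{fat}(\gamma)\ge m\,\alpha(G)/2,\qquad\mathrm{fat}(\gamma/c)\le3000\,m\,\alpha(G)\ln^5k.$$

**Proof.** For $x\in M$, let $x^{(i)}$ be the $i$th coordinate of the other point of $M$ on $\ell_i(x)$. If there is no other point, put $x^{(i)}=x_i$. Let $\beta=1/(4k+12)$, let $e_1,\dots,e_q$ be the standard basis of $\mathbb R^q$, and define

$$\varphi(x)=\bigl((1-\beta)e_{x_i}+\beta e_{x^{(i)}}\bigr)_{i=1}^k\in\mathbb R^{kq}.$$

Two points with equal positions have equal images. Any other collinear pair $x,z$ satisfies

$$\|\varphi(x)-\varphi(z)\|^2\le2(1-2\beta)^2+2(k-1)\beta^2=2-15\beta/2.$$

Now let $x,z$ be noncollinear, with $x$ in no rectangle. If $x_i\ne z_i$, the entries $x_i$ and $z_i$ in block $i$ of $\varphi(x)-\varphi(z)$ both have absolute value at least $1-2\beta$. Entry $z_i$ has absolute value at least $1-\beta$ unless $x^{(i)}=z_i$.

If three or more coordinates differ, the squared distance is at least $6(1-2\beta)^2\ge4$. If exactly two coordinates $i,j$ differ, then $x^{(i)}=z_i$ and $x^{(j)}=z_j$ cannot both hold, since $x$ would lie in a rectangle. In either case,

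$$\|\varphi(x)-\varphi(z)\|^2\ge3(1-2\beta)^2+(1-\beta)^2\ge4-14\beta.$$

The ratio $(4-14\beta)/(2-15\beta/2)$ is at least $2+\beta/2>2+1/(9k)$. Choose a rational $\gamma$ with

$$\bigl(2+\tfrac1{9k}\bigr)(2-15\beta/2)<\gamma^2\le4-14\beta.$$

Collinear points are then at distance less than $\gamma/c$, so (b) gives the second inequality of the lemma. For the first, take all points owned by a maximum independent set and delete those in rectangles. By (a) and (c), at least $m\,\alpha(G)-m/2$ points remain, and they are $\gamma$-separated. $\square$

Apply a $(c,\rho)$-estimate to this sample, taking a median of repeated runs to raise its success probability to $9/10$. With probability at least $4/5$ overall,

$$\alpha(G)\le2\widehat F/m\le6000\,\rho\,\alpha(G)\ln^5k.\tag{11}$$

For Theorem 2 we use the following result of Bhangale and Khot (2019). There is a constant $c_0>0$ such that, for every sufficiently large fixed $k$, approximating the independence number of graphs of maximum degree $k$ within a factor $c_0k/\ln^2k$ is NP-hard under randomized reductions.

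Take $k=\lfloor1/(9\epsilon)\rfloor$ and $\rho=1/(\epsilon\ln^8(1/\epsilon))$. For fixed $\epsilon$ the construction runs in polynomial time. The factor in (11) is $O(k/\ln^3k)$, which is below $c_0k/\ln^2k$ for small $\epsilon$. Hence the estimate would imply $\mathrm{NP}\subseteq\mathrm{BPP}$. The last assertion of Theorem 2 follows because a $(c,\rho)$-estimate is also a $(c',\rho')$-estimate whenever $c'\ge c$ and $\rho'\ge\rho$.

For Theorem 3 we use a standard consequence of the PCP theorem for formulas with bounded occurrences (Arora et al., 1998), parallel repetition (Raz, 1998), and the reduction of Feige et al. (1996). There are an integer $K\ge3$ and a constant $a>0$ with the following property. For every $t\ge1$, a formula of length $s$ can be mapped in time $s^{O(t)}$ to a number $W$ and a graph $G$ of maximum degree at most $K^t$. If the formula is satisfiable then $\alpha(G)\ge W$, and otherwise $\alpha(G)\le K^{-at}W$.

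Take $t=\lceil\ln\ln s\rceil$ and $k=K^t$, so that $\ln s\le k\le(\ln s)^{O(1)}$. Disjoint copies of $G$ ensure $\nu\ge k$. For large $s$, the sample size satisfies $\ln n\le(k^4+1)\ln\nu\le k^6$. With $\zeta=a/7$ and $\rho=(\ln n)^\zeta$, the factor in (11) is at most $6000k^{6a/7}\ln^5k<k^a$. Satisfiability is therefore decided with bounded error in time $\exp(O(k^6))=\exp((\ln s)^{O(1)})$. $\square$

### Proof of Theorem 1

Rescale so that $\gamma/c=1$. Repeatedly choose a remaining point, and delete all remaining points at distance less than 1 from it, including itself. The chosen set $S$ is 1-separated. If each round deletes at most $\rho$ points of any $c$-separated set, then $\widehat F=\rho|S|$ satisfies (1).

(i) If $v_1,\dots,v_j$ have norm at most 1 and are $c$-separated, then

$$j(j-1)c^2\le\sum_{l,l'}\|v_l-v_{l'}\|^2\le2j\sum_l\|v_l\|^2\le2j^2.\tag{12}$$

Hence $j\le c^2/(c^2-2)=1+2/\epsilon$, in whatever order the points are chosen.

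(ii) Let $H=\ln n\ge1$, let $P$ be the set of remaining points, and put $Q(x)=\sum_{y\in P}e^{-\|x-y\|^2/H}$. Choose $x\in P$ with $Q(x)\le e^{1/(4H)}\min_PQ$. This requires only polynomial precision.

Consider a $\sqrt2$-separated set of points deleted in this round. At most one of them is at distance less than $1/\sqrt2$ from $x$. Write the others as $x+v_1,\dots,x+v_j$. Then $1/2\le\|v_l\|^2<1$, and $\langle v_l,v_{l'}\rangle\le0$ for $l\ne l'$. For any vector $z$, the numbers $t_l=\max(0,\langle v_l,z\rangle)$ satisfy

$$\sum_lt_l^2=\Bigl\langle\sum_lt_lv_l,\,z\Bigr\rangle\le\Bigl(\sum_lt_l^2\Bigr)^{1/2}\|z\|.$$

Consequently $\sum_lt_l\le\sqrt j\,\|z\|$.

Let $Z=y-x$, where $y\in P$ is drawn with probability $e^{-\|x-y\|^2/H}/Q(x)$. By the choice of $x$,

$$\mathbf Ee^{2\langle v_l,Z\rangle/H}=e^{\|v_l\|^2/H}\,\frac{Q(x+v_l)}{Q(x)}\ge1+\frac1{4H}.$$

Using $e^z-1\le ze^z$ for $z\ge0$ and summing over $l$, we get

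$$j/8\le\sqrt j\;\mathbf E\bigl[\|Z\|e^{2\|Z\|/H}\bigr].$$

Points with $\|Z\|\le4H$ contribute at most $4e^8H$ to the expectation. Since $Q(x)\ge1$, a point with $\|Z\|=uH$ and $u>4$ contributes at most $He^{3u-u^2H}\le He^{-H}=H/n$. Hence $j\le64(4e^8+1)^2\ln^2n$. $\square$

### Proof of Corollary 5

For the upper bound, fix $c'$ with $2^{1/p}<c'<c$. With distances computed to sufficient precision, the greedy method finds a $\gamma/c$-separated set whose balls of radius $\gamma/c'$ cover the sample. For $1\le p\le2$, the metric $\|x-y\|_p^{p/2}$ embeds isometrically in Hilbert space (Schoenberg, 1938). By (12), each ball contains at most $(c')^p/((c')^p-2)$ points of a $\gamma$-separated set.

For the lower bound, use the map $\varphi$ of Lemma 6 with $\beta=0$. Collinear pairs are at $\ell_p$ distance at most $2^{1/p}$, and all other pairs are at distance at least $4^{1/p}$. For $c<2^{1/p}$, choose a rational $\gamma\in(c\,2^{1/p},4^{1/p}]$. Then (11) holds as before. For constant $\rho$ and sufficiently large fixed $k$, the theorem of Bhangale and Khot gives $\mathrm{NP}\subseteq\mathrm{BPP}$. $\square$

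## References

P. Afshani and H. Hatami. Approximation and inapproximability results for maximum clique of disc graphs in high dimensions. *Information Processing Letters*, 105, 2008.

A. Antos, B. Kégl, T. Linder, and G. Lugosi. Data-dependent margin-based generalization bounds for classification. *Journal of Machine Learning Research*, 3:73–98, 2002.

S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45, 1998.

P. Bennett and T. Bohman. A natural barrier in random greedy hypergraph matching. *Combinatorics, Probability and Computing*, 28, 2019.

A. Bhangale and S. Khot. UG-hardness to NP-hardness by losing half. In *Computational Complexity Conference*, 2019.

T. Erlebach, K. Jansen, and E. Seidel. Polynomial-time approximation schemes for geometric graphs. In *Symposium on Discrete Algorithms*, 2001.

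U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *Journal of the ACM*, 43, 1996.

H. Fleischmann, K. Karlov, Karthik C. S., A. Padaki, and S. Zharkov. Inapproximability of maximum diameter clustering for few clusters. arXiv:2312.02097, 2023.

D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3, 1975.

A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19, 1999.

L.-A. Gottlieb, A. Kontorovich, and R. Krauthgamer. Efficient classification for metric data. *IEEE Transactions on Information Theory*, 60, 2014.

W. T. Gowers. Decompositions, approximate structure, transference, and the Hahn–Banach theorem. *Bulletin of the London Mathematical Society*, 42, 2010.

D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 41, 1982.

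M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

Z. Luria. New bounds on the number of n-queens configurations. arXiv:1705.05225, 2017.

J. Radhakrishnan. An entropy proof of Bregman's theorem. *Journal of Combinatorial Theory, Series A*, 77, 1997.

R. A. Rankin. The closest packing of spherical caps in n dimensions. *Proceedings of the Glasgow Mathematical Association*, 2, 1955.

R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27, 1998.

O. Reingold, L. Trevisan, M. Tulsiani, and S. Vadhan. Dense subsets of pseudorandom sets. In *Symposium on Foundations of Computer Science*, 2008.

I. J. Schoenberg. Metric spaces and positive definite functions. *Transactions of the American Mathematical Society*, 44, 1938.
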